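# How Much Does Misspecification Cost in Offline Reinforcement Learning? Exact Approximation Factors for Arbitrary Function Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Offline reinforcement learning is usually analyzed by assuming that the function class contains the optimal action value function $Q^\star$, and often its own Bellman backups as well. We ask what can be achieved when neither holds. For an arbitrary finite class at distance $\varepsilon$ from $Q^\star$, the best guarantee known to us multiplies $\varepsilon$ by the square root of the pushforward concentrability coefficient $C$, even when $\varepsilon$ is measured in supremum norm.

We determine the best possible multiplier for estimating the optimal value, for every $C$, every discount factor $\gamma$ and every $L_p$ norm. It equals $2(1-1/C)/(1-\gamma)$ in supremum norm and $\sqrt{C-1}/(1-\gamma)$ in $L_2$. For policy optimization we determine it up to a universal constant, and in supremum norm it tends to exactly $4/(1-\gamma)^2$ as $C$ grows. With on-policy data it equals $1/\sqrt{1-\gamma^2}$, the classical constant for linear classes. One algorithm attains all these factors with an $n^{-1/2}$ remainder, without knowing $C$, $p$ or $\varepsilon$.

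## 1 Introduction

Offline reinforcement learning (RL) estimates values and chooses policies in a Markov decision process (MDP) from a fixed dataset of transitions. When the state space is large, the learner relies on a class $\mathcal F$ of candidate action value functions. Such a class is at best close to $Q^\star$, so it is natural to compare the learner's error with that of the best candidate. The ratio between the two, once the sampling noise has died out, is the *approximation factor*.

**Approximation factors beyond linear classes.** Two results on this ratio are classical. Value iteration with state aggregation has factor $2/(1-\gamma)$ in supremum norm (Gordon, 1995; Tsitsiklis & Van Roy, 1996). On-policy temporal difference learning with linear features has factor $1/\sqrt{1-\gamma^2}$ in $L_2$ (Tsitsiklis & Van Roy, 1997; 1999). Both proofs use a projection onto $\mathcal F$ that does not expand distances, and a general class has no such projection.

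Most analyses for general classes therefore pay for the inherent Bellman error (Munos & Szepesvári, 2008; Chen & Jiang, 2019). That error can be large even when $Q^\star\in\mathcal F$, so it yields no approximation factor. The main exception is the tournament of Xie & Jiang (2021), which loses $(4+8\sqrt C)/(1-\gamma)^2$ times the supremum distance from $\mathcal F$ to $Q^\star$. Amortila et al. (2024) showed how to avoid this kind of amplification by $C$ in regression, but their RL results return to the inherent Bellman error. To our knowledge it has remained open whether amplification is necessary without Bellman completeness, and what the optimal factor is.

**Contribution.** We establish the following optimal factors for arbitrary finite classes.

| Data | Error | Misspecification | Optimal factor |
|---|---|---|---|
| off-policy | optimal value | $L_\infty$ | $2(1-1/C)/(1-\gamma)$ |
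| off-policy | optimal value | $L_2$ | $\sqrt{C-1}/(1-\gamma)$ |
| off-policy | optimal value | $L_p$ | $\lambda_p(C)/(1-\gamma)$, see Definition 2 |
| off-policy | policy loss | $L_\infty$ | $(4-o(1))/(1-\gamma)^2$ as $C\to\infty$ |
| off-policy | policy loss | $L_p$ | $\Theta(C^{1/p}/(1-\gamma)^2)$ for $C\ge48$ |
| on-policy | $L_2$ error | $L_2$ | $1/\sqrt{1-\gamma^2}$ |

Thus **the classical guarantees for state aggregation and for linear features extend to every finite class**, with a sample size logarithmic in $|\mathcal F|$. In particular, the effect of a uniform approximation error stays bounded however large $C$ is.

The algorithm is fitted Q iteration with a different regression step. It returns a function outside $\mathcal F$, and we show that this is necessary. Related work is discussed in Section 4.4.

## 2 Preliminaries

### 2.1 Notation and Set-up

We consider a discounted MDP with a finite but arbitrarily large state-action space $\mathcal X=\mathcal S\times\mathcal A$, initial distribution $d_0$ and horizon $H=1/(1-\gamma)$. Each pair $(s,a)$ determines a joint law for the reward $r\in[0,1]$ and the successor $s'$. The marginal of $s'$ is $P(\cdot\mid s,a)$.

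For $f:\mathcal X\to\mathbb R$, let $V_f(s)=\max_af(s,a)$ and let $\pi_f$ be a greedy policy. The Bellman operator is
$$(\mathcal Tf)(s,a)=\mathbb E[r+\gamma V_f(s')\mid s,a].$$
Its fixed point is $Q^\star$, with value function $V^\star$ and greedy policy $\pi^\star$. The expected discounted return of a policy is $J(\pi)$, and $J^\star=J(\pi^\star)$. Policy evaluation is the special case with one action, obtained by treating state-action pairs as states.

**The learner.** The learner receives a class $\mathcal F$ of $N$ functions $\mathcal X\to[0,H]$ and $n$ independent tuples $(s,a,r,s')$ with $(s,a)\sim\mu$. It is not given $\mu$ or $d_0$. It returns a function $\hat f:\mathcal X\to[0,H]$ or a stationary, possibly randomized, policy $\hat\pi$. The *prediction error* and the *policy loss* are
$$\mathcal E(\hat f)=\big|\mathbb E_{d_0}V_{\hat f}-J^\star\big|,\qquad\mathcal L(\hat\pi)=J^\star-J(\hat\pi).$$
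A scalar estimate of $J^\star$ corresponds to a constant $\hat f$.

**Misspecification.** For $p\in[1,\infty]$, let $\|\cdot\|_p$ be the norm of $L_p(\mu)$ and let
$$\varepsilon_p=\min_{f\in\mathcal F}\|f-Q^\star\|_p .$$
We make no assumption on $\varepsilon_p$ or on $\mathcal T\mathcal F$.

### 2.2 Approximation Factors

With enough data to visit every state many times, a learner could ignore $\mathcal F$. The question is meaningful when the sample size may not depend on the number of states.

**Definition 1 (Approximation factor).** Fix $\gamma$, $p$, an error measure and a family of problems. A learner *has factor $\alpha$* if, for every $N$ and $\xi>0$, there is a sample size $n$ with the following property. On every problem in the family with $|\mathcal F|\le N$, the error is at most $\alpha\varepsilon_p+\xi$ with probability at least $1-\xi$.

Our lower bounds hold in this generous sense, where $n$ may grow arbitrarily fast with $N$. Our upper bounds need $n$ to grow only logarithmically with $N$.

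## 3 The Aliasing Coefficient

Suppose we want to average $Q^\star$ under a distribution with density $\rho$ relative to $\mu$. In a very large MDP no state appears twice, so states on which all candidates agree cannot be told apart. They form the cells of a partition $\mathcal G$, and the data reveal only $\bar\rho=\mathbb E[\rho\mid\mathcal G]$. Since each $f\in\mathcal F$ is constant on cells, using $\bar\rho$ in place of $\rho$ creates the bias
$$\mathbb E[(\rho-\bar\rho)Q^\star]=\mathbb E[(\rho-\bar\rho)(Q^\star-f)].$$
Hölder's inequality then leads to the following quantity.

**Definition 2 (Aliasing coefficient).** For $C\ge1$ and $1/p+1/q=1$, let
$$\lambda_p(C)=\sup\big\|\rho-\mathbb E[\rho\mid\mathcal G]\big\|_{L_q}.$$
The supremum is over finite probability spaces, partitions $\mathcal G$, and random variables with $0\le\rho\le C$ and $\mathbb E\rho=1$.

**Proposition 1 (Values of the aliasing coefficient).** We have
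$$\lambda_\infty(C)=2(1-1/C),\qquad\lambda_2(C)=\sqrt{C-1},\qquad(1-1/C)\,C^{1/p}\le\lambda_p(C)\le2C^{1/p}.$$

The proof is in Appendix A.1.

### 3.1 Regression by Betting

The partition above can have exponentially many cells in $N$, even after the candidates are discretized. We cannot afford to average within them. Instead we construct a regression estimate $\hat g$ that has the same bias at a logarithmic cost. The idea is to ensure, for every $f\in\mathcal F$, that the predictions do not overshoot on average where they exceed $f$ by a given amount, and likewise for undershooting.

The input is a sample $(x_t,y_t)_{t\le m}$ in $\mathcal X\times[0,H]$. Let $h=H/m$ and define the ramps
$$\sigma_j(z)=\min\{1,\max\{0,z/h-j\}\},\qquad j=-m-1,\dots,m-1 .$$
A *test* is a function of a point $x$ and a prediction $v\in[0,H]$, of one of the forms
$$w(x,v)=\tau\,\sigma_j\big(\tau(v-f(x))\big)\qquad\text{or}\qquad w(x,v)=\frac{v-f(x)}H,\tag{1}$$
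where $f\in\mathcal F$ and $\tau\in\{-1,1\}$. Every test takes values in $[-1,1]$ and is continuous and nondecreasing in $v$.

A *bettor* is a pair $(w,\theta)$ of a test and a stake $\theta\in\{2^{-1},\dots,2^{-L}\}$, where $L=\lceil\log_2(2m)\rceil$. There are $M=N(4m+3)L$ bettors, each with initial wealth $W_1(w,\theta)=1$. For $t=1,\dots,m$ we take two steps.

1. Define
$$\Psi_t(x,v)=\sum_{w,\theta}\theta\,W_t(w,\theta)\,w(x,v).$$
Let $v_t(x)$ be the smallest $v\in[0,H]$ with $\Psi_t(x,v)\ge0$, or $H$ if there is none.
2. Update the wealth of each bettor:
$$W_{t+1}(w,\theta)=W_t(w,\theta)\Big(1+\frac\theta H\,w\big(x_t,v_t(x_t)\big)\big(v_t(x_t)-y_t\big)\Big).$$

The output is $\hat g=\frac1m\sum_tv_t$.

Let $\mathcal D_B$ be the set of distributions $\nu$ on $\mathcal X$ with $\nu\le B\mu$. The next result is proved in Appendix C.

**Proposition 2 (Guarantee for the regression step).** Let the $(x_t,y_t)$ be i.i.d. with $x_t\sim\mu$. Put $g(x)=\mathbb E[y\mid x]$ and $\zeta=8H\sqrt{\ln(M^2/\delta)/m}$. With probability at least $1-\delta$, the following hold for all $f\in\mathcal F$.

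(i) For every sign $\tau$, every $B\ge1$ and every $\nu\in\mathcal D_B$, there is $\nu'\in\mathcal D_B$ such that
$$\tau\,\mathbb E_\nu[\hat g-f]\le\tau\,\mathbb E_{\nu'}[g-f]+\zeta\sqrt B,\tag{2}$$
$$|\mathbb E_\nu b-\mathbb E_{\nu'}b|\le\lambda_p(B)\|b\|_p\quad\text{for all functions }b\text{ and all }p.\tag{3}$$

(ii) For every function $Q$,
$$\|\hat g-Q\|_2\le\big(\|f-Q\|_2^2+\|g-Q\|_2^2\big)^{1/2}+2\zeta .$$

The regression function $g$ need not be close to $\mathcal F$. This is why Bellman completeness will not be needed.

**The algorithm.** Let $K=\lceil H\ln n\rceil$ and assume $n\ge\max\{2,K\}$. Split the data into $K$ batches of size $m=\lfloor n/K\rfloor$ and set $f_0=0$. Obtain $f_{k+1}$ by running the regression step on a fresh batch, with $x=(s,a)$ and $y=r+\gamma V_{f_k}(s')$. Return $\hat f=f_K$ and $\hat\pi=\pi_{\hat f}$.

Each $\Psi_t(x,\cdot)$ is piecewise linear. Hence $\hat f$ can be evaluated in time polynomial in $n$, $N$ and $|\mathcal A|$.

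## 4 Error Bounds with Misspecified Classes

**Concentrability.** For off-policy data we use the pushforward condition of Munos (2003). It is implied, with the same constant, by the assumption of Xie & Jiang (2021).

**Assumption 1.** For all $s,a,s',a'$ we have $P(s'\mid s,a)\le C\mu(s',a')$ and $d_0(s')\le C\mu(s',a')$.

Covering only the distributions induced by policies is not enough, even when $Q^\star\in\mathcal F$ (Foster et al., 2022). Appendix A.2 treats a weaker condition than Assumption 1.

Throughout, $c_0$ is a universal constant and
$$r_n=H^{5/2}\sqrt{\frac{\ln n\,\ln(nN/\delta)}n}.$$

### 4.1 Off-policy error bounds

**Theorem 1 (Upper bound).** Under Assumption 1, with probability at least $1-\delta$, for all $p\in[1,\infty]$,
$$\mathcal E(\hat f)\le\frac{\lambda_p(C)}{1-\gamma}\,\varepsilon_p+c_0\sqrt C\,r_n,\qquad\mathcal L(\hat\pi)\le\frac{2\lambda_p(C)}{(1-\gamma)^2}\,\varepsilon_p+2c_0H\sqrt C\,r_n .$$

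The proof is in Appendix B. Three quantities govern the bound.

- The **size of the class** enters only the remainder, through $\ln N$.
- The **distribution shift** enters the factor through $\lambda_p(C)$. This is below $2$ for $p=\infty$ and of order $C^{1/p}$ otherwise. It vanishes at $C=1$.
- The **horizon** appears because the aliasing bias is incurred once per backup.

No learner has a smaller prediction factor, as we prove in Appendix D.

**Theorem 2 (Lower bounds).** Fix $\gamma\in[0,1)$, $p\in[1,\infty]$ and $C\ge1$. Consider the problems that satisfy Assumption 1.

(a) For prediction error, every learner has factor at least $\lambda_p(C)/(1-\gamma)$. This holds already with one action and $N=2$.

(b) For policy loss and $C\ge48$, every learner has factor at least $C^{1/p}/(32(1-\gamma)^2)$. If $p=\infty$, the factor is also at least
$$\frac4{(1-\gamma)^2}\Big(1-\frac4{\lfloor(C/4)^{1/3}\rfloor}\Big).$$

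(c) For prediction error and $p=\infty$, every learner that returns a member of $\mathcal F$ has factor at least $2\lambda_\infty(C)/(1-\gamma)-1$.

The bound in (c) exceeds the optimal factor whenever $C>2$. As $C\to\infty$ it tends to $(3+\gamma)/(1-\gamma)$, against $2/(1-\gamma)$ for our algorithm.

### 4.2 On-policy error bounds

The same algorithm is also optimal when the data are stationary. Assumption 1 is not needed here.

**Theorem 3 (On-policy evaluation).** Suppose there is one action and $\mu$ is stationary for $P$. With probability at least $1-\delta$,
$$\|\hat f-Q^\star\|_2\le\frac{\varepsilon_2}{\sqrt{1-\gamma^2}}+c_0r_n .$$
No learner has a smaller factor for this error over this family, even with $N=2$.

### 4.3 Comparison with existing guarantees

In our notation, Xie & Jiang (2021) prove
$$\mathcal L(\hat\pi)\le\frac{4+8\sqrt C}{(1-\gamma)^2}\,\varepsilon_\infty+\widetilde O\Big(H^3\sqrt C\Big(\frac{\ln(N/\delta)}n\Big)^{1/4}\Big).$$
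Theorem 1 replaces $4+8\sqrt C$ with $4(1-1/C)$, and Theorem 2 shows that the constant $4$ cannot be lowered. For example, at $C=10^4$ the multiplier drops from $804$ to less than $4$. The number of samples needed to make the remainder at most $\xi H$ also falls, from $\widetilde O(C^2H^8\ln N/\xi^4)$ to $\widetilde O(CH^5\ln N/\xi^2)$.

Amortila et al. (2024) show that least squares suffers amplification under covariate shift. They remove it, up to a constant, for supremum-norm misspecification. Their RL bounds require the backup of *every* candidate to be uniformly close to the class. Ours require *one* candidate to be close to $Q^\star$, in any $L_p$ norm. At $\gamma=0$, our theorems give exact constants for estimating a shifted mean in misspecified regression.

Optimal factors have been studied for linear policy evaluation by Mou et al. (2023) and Amortila et al. (2023). The latter obtain the constant $2/(1-\gamma)$ for aliased states and full-support data in the infinite-sample limit. Applied to a general class, that approach amounts to aggregating over the exponentially large partition of Section 3.

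### 4.4 Further comparison with existing literature

Pairwise selection among value functions has been developed further by Jia et al. (2024), Liu et al. (2025) and van der Laan et al. (2026). Theorem 2(c) applies to any rule that selects a candidate. Other ways to avoid completeness include reweighting by occupancy ratios (van der Laan & Kallus, 2025) and Bellman calibration (see, e.g., Morimura, 2026).

**Origins of the techniques.** Choosing predictions so that bettors cannot profit is defensive forecasting (Vovk et al., 2005). Our wealth update is the Prod rule of Cesa-Bianchi et al. (2007). The tests in (1) impose a form of multicalibration (Hébert-Johnson et al., 2018), and threshold tests are used for omniprediction by Okoroafor et al. (2025). What is specific to our analysis is the use of thresholds of $v-f$ together with an isotonic projection of the unknown density ratio. This gives the exact constant without a model of that ratio.

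The gap in Theorem 2(c) parallels the factors $2$ and $3$ in density estimation. There, Bousquet et al. (2019) also seek an estimate that is no farther than the truth from any candidate. Our lower bounds hide latent states in a large state space, following Foster et al. (2022) and Jia et al. (2024).

## 5 Conclusion

For estimating the optimal value, the cost of misspecification with an arbitrary finite class is exactly the bias caused by aliasing, accumulated over the horizon. The lack of Bellman completeness adds nothing to it.

Three questions remain. For policy loss, our constant is exact only for $p=\infty$ and large $C$. We have not optimized the power of $H$ in the remainder. Finally, the algorithm enumerates $\mathcal F$, so it is computationally efficient only for classes of moderate size.

# Appendix

- Appendix A proves Proposition 1 and gives two extensions.
- Appendix B derives the upper bounds from Proposition 2.
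- Appendix C proves Proposition 2.
- Appendix D proves the lower bounds.

## A Additional Results

### A.1 Proof of Proposition 1

Let $\bar\rho=\mathbb E[\rho\mid\mathcal G]$. Then $0\le\bar\rho\le C$ and $\mathbb E[\rho\bar\rho]=\mathbb E\bar\rho^2\ge1$. Since $\min\{\rho,\bar\rho\}\ge\rho\bar\rho/C$,
$$\mathbb E|\rho-\bar\rho|=2-2\,\mathbb E\min\{\rho,\bar\rho\}\le2-2/C.$$
Also,
$$\mathbb E(\rho-\bar\rho)^2=\mathbb E\rho^2-\mathbb E\bar\rho^2\le C-1 .$$
For general $p$, both $\rho$ and $\bar\rho$ have $L_q$ norm at most $C^{1-1/q}=C^{1/p}$, so $\lambda_p(C)\le2C^{1/p}$.

Now take the trivial partition, and let $\rho=C$ with probability $1/C$ and $\rho=0$ otherwise. Both displays become equalities. Moreover, $\|\rho-1\|_{L_q}\ge(C-1)C^{-1/q}=(1-1/C)C^{1/p}$. ∎

### A.2 Weaker coverage

**Proposition 3.** Replace the condition on $P$ in Assumption 1 by its average,
$$\sum_{s,a}\mu(s,a)P(s'\mid s,a)\le C\mu(s',a')\quad\text{for all }s',a'.$$
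For $p=\infty$, the algorithm still has factor $2/(1-\gamma)$ for prediction error and $4/(1-\gamma)^2$ for policy loss.

The proof is in Appendix B.3. Unlike Assumption 1, this condition allows deterministic dynamics with many reachable states.

### A.3 Infinite classes

Suppose the algorithm is run on a finite $u$-net, in $L_2(\mu)$, of a larger class. Let $f'$ belong to the larger class and let $f$ be its nearest net point. One distribution $\nu'$ satisfies (3) for all exponents, so we may apply (3) to $f'-Q^\star$ with exponent $p$ and to $f-f'$ with exponent $2$. The proof of Theorem 1 then holds with $\lambda_p(C)\varepsilon_p$ replaced by $\lambda_p(C)\|f'-Q^\star\|_p+u\sqrt C$.

## B Main Analysis

**Setting up the proof.** Condition on the first $k$ batches. The next batch is then i.i.d., its labels lie in $[0,1+\gamma H]=[0,H]$, and its regression function is $\mathcal Tf_k$. Apply Proposition 2 to each batch with failure probability $\delta/K$. We work on the event that all $K$ applications succeed, with $\zeta=8H\sqrt{\ln(KM^2/\delta)/m}$.

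Since $m\ge n/(2K)$ and $\gamma^K\le1/n$, a suitable universal $c_0$ gives
$$2H\zeta+\gamma^KH\le c_0r_n.\tag{4}$$

We measure errors in the seminorm
$$\|b\|_{[B]}=\max_{\nu\in\mathcal D_B}|\mathbb E_\nu b| .$$

**Lemma 1 (One regression step).** For all $k<K$, $B\ge1$ and $p$,
$$\|f_{k+1}-Q^\star\|_{[B]}\le\|\mathcal Tf_k-Q^\star\|_{[B]}+\lambda_p(B)\varepsilon_p+\zeta\sqrt B .$$

*Proof.* Let $f\in\mathcal F$ attain $\varepsilon_p$. Fix $\nu\in\mathcal D_B$ and a sign $\tau$, and take $\nu'$ from Proposition 2. By (2),
$$\begin{aligned}\tau\,\mathbb E_\nu[f_{k+1}-Q^\star]&\le\tau\,\mathbb E_{\nu'}[\mathcal Tf_k-f]+\tau\,\mathbb E_\nu[f-Q^\star]+\zeta\sqrt B\\&=\tau\,\mathbb E_{\nu'}[\mathcal Tf_k-Q^\star]+\tau\,(\mathbb E_\nu-\mathbb E_{\nu'})[f-Q^\star]+\zeta\sqrt B .\end{aligned}$$
Bound the middle term by (3), and maximize over $\nu$ and $\tau$. ∎

**Lemma 2 (Greedy actions).** Let $d$ be a distribution on states with $d(s)\le B\mu(s,a)$ for all $s,a$. For every function $f$,
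$$|\mathbb E_d[V_f-V^\star]|\le\|f-Q^\star\|_{[B]},\qquad\mathbb E_{s\sim d}\big[V^\star(s)-Q^\star(s,\pi_f(s))\big]\le2\|f-Q^\star\|_{[B]} .$$

*Proof.* Put $b=f-Q^\star$. By the definition of greedy policies,
$$b(s,\pi^\star(s))\le V_f(s)-V^\star(s)\le b(s,\pi_f(s)),$$
$$V^\star(s)-Q^\star(s,\pi_f(s))\le b(s,\pi_f(s))-b(s,\pi^\star(s)).$$
For $s\sim d$, the laws of $(s,\pi^\star(s))$ and $(s,\pi_f(s))$ belong to $\mathcal D_B$. Taking expectations proves both claims. ∎

We also use the performance difference identity (Kakade & Langford, 2002). If $(s_t)$ is the trajectory of $\hat\pi$ from $d_0$, then
$$\mathcal L(\hat\pi)=\sum_{t\ge0}\gamma^t\,\mathbb E\big[V^\star(s_t)-Q^\star(s_t,\hat\pi(s_t))\big].\tag{5}$$

### B.1 Proof of Theorem 1

Let $e_k=\|f_k-Q^\star\|_{[C]}$. Lemma 2 with $d=P(\cdot\mid s,a)$ gives $|\mathcal Tf_k-Q^\star|\le\gamma e_k$ at every pair $(s,a)$. By Lemma 1,
$$e_{k+1}\le\gamma e_k+\lambda_p(C)\varepsilon_p+\zeta\sqrt C .$$
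Since $e_0\le H$, iterating and using (4) gives
$$e_K\le H\lambda_p(C)\varepsilon_p+c_0\sqrt C\,r_n .$$

Lemma 2 with $d=d_0$ gives $\mathcal E(\hat f)\le e_K$. The law of each $s_t$ is $d_0$ or a mixture of rows of $P$, so Lemma 2 applies to it with $B=C$. Then (5) gives $\mathcal L(\hat\pi)\le2He_K$. ∎

### B.2 Proof of the upper bound in Theorem 3

Let $e_k=\|f_k-Q^\star\|_2$. Jensen's inequality and stationarity give $\|\mathcal Tf_k-Q^\star\|_2\le\gamma e_k$. Proposition 2(ii) with $Q=Q^\star$ therefore yields
$$e_{k+1}\le\sqrt{\varepsilon_2^2+\gamma^2e_k^2}+2\zeta .$$
The map $e\mapsto\sqrt{\varepsilon_2^2+\gamma^2e^2}$ is nondecreasing and $\gamma$-Lipschitz on $[0,\infty)$. Its fixed point is $e_\star=\varepsilon_2/\sqrt{1-\gamma^2}$. Hence
$$(e_{k+1}-e_\star)_+\le\gamma(e_k-e_\star)_++2\zeta .$$
Iterating and using (4) completes the proof. ∎

### B.3 Proof of Proposition 3

Let $e_k(B)=\|f_k-Q^\star\|_{[B]}$. If $(s,a)\sim\nu\in\mathcal D_B$, the law of $s'$ satisfies the hypothesis of Lemma 2 with constant $BC$. Lemma 1 and $\lambda_\infty\le2$ give
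$$e_{k+1}(B)\le\gamma e_k(BC)+2\varepsilon_\infty+\zeta\sqrt B .$$
For $1\le j\le K$, unrolling $j$ steps gives
$$e_K(C^j)\le2H\varepsilon_\infty+j\zeta C^j+\gamma^jH .$$

By induction, the law of $s_t$ satisfies the hypothesis of Lemma 2 with constant $C^{t+1}$. Thus $\mathcal E(\hat f)\le e_K(C^j)$. Splitting (5) at time $j$ gives $\mathcal L(\hat\pi)\le2He_K(C^j)+\gamma^jH^2$. Choosing first $j$ and then $n$ large makes all terms not involving $\varepsilon_\infty$ arbitrarily small. ∎

## C Proof of Proposition 2

Write $\omega=\ln(M^2/\delta)/m$, so that $\omega\ge1/m$ and $\zeta=8H\sqrt\omega$. For a fixed sample, let $\bar{\mathbb E}$ denote expectation over a uniform index $t\in\{1,\dots,m\}$ and an independent $x\sim\mu$. Under $\bar{\mathbb E}$ we abbreviate $v=v_t(x)$ and $w=w(x,v_t(x))$. Note that $\hat g(x)=\bar{\mathbb E}[v\mid x]$.

### C.1 The predictions pass every test

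**Lemma 3.** With probability at least $1-\delta$, every bettor $(w,\theta)$ satisfies
$$\bar{\mathbb E}[w\,(v-g)]\le H\big(2\theta\,\bar{\mathbb E}w^2+\omega/\theta\big).$$

*Proof.* By the definition of $v_t(x)$ and the continuity of $\Psi_t(x,\cdot)$, one of three cases holds:

- $\Psi_t(x,v_t(x))=0$;
- $v_t(x)=0$ and $\Psi_t(x,0)\ge0$;
- $v_t(x)=H$ and $\Psi_t(x,H)<0$.

In each case, $\Psi_t(x,v_t(x))(v_t(x)-y)\le0$ for all $y\in[0,H]$. At $(x_t,y_t)$ this product is $H$ times the change in total wealth. All wealths stay positive, so $W_{m+1}(w,\theta)\le M$ for every bettor.

Fix a bettor and write its update as $W_{t+1}=W_t(1+z_t)$, where $|z_t|\le1/2$. Let $\mathbb E_t$ condition on the first $t-1$ observations. Since $(1+z)^{-1}\le1-z+2z^2$ for $z\ge-1/2$,
$$\mathbb E_t\big[(1+z_t)^{-1}\big]\le\exp\big(-\mathbb E_t[z_t-2z_t^2]\big).$$
Hence $W_{m+1}^{-1}\exp(\sum_t\mathbb E_t[z_t-2z_t^2])$ has expectation at most one. By Markov's inequality and a union bound, with probability at least $1-\delta$ it is at most $M/\delta$ for all bettors. On that event,
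$$\frac1m\sum_t\mathbb E_t[z_t-2z_t^2]\le\omega .$$

The function $v_t$ is determined by the first $t-1$ observations. Therefore
$$\frac1m\sum_t\mathbb E_tz_t=\frac\theta H\,\bar{\mathbb E}[w(v-g)],\qquad\frac1m\sum_t\mathbb E_tz_t^2\le\theta^2\,\bar{\mathbb E}w^2 .$$
Substituting and rearranging proves the lemma. ∎

The rest of the argument is deterministic on this event. We will choose stakes using the bound
$$\min_\theta\big(2\theta U+\omega/\theta\big)\le5\sqrt{\omega U}+2\omega\qquad\text{for }U\in[0,1].\tag{6}$$
If $U\le2\omega$, the stake $1/2$ gives $U+2\omega\le\sqrt{2\omega U}+2\omega$. Otherwise $\theta_0=\sqrt{\omega/(2U)}$ lies in $[2^{-L},1/2)$. Some stake then lies in $(\theta_0/2,\theta_0]$, and it gives at most $3\sqrt{2\omega U}$. This proves (6).

### C.2 Proof of part (i)

If $B\omega>1$ then $\zeta\sqrt B>H$, and $\nu'=\nu$ works. Assume $B\omega\le1$.

Let $\rho=d\nu/d\mu$ and $\Delta=\tau(v-f)\in[-H,H]$. Let $\Delta'$ be the unbiased random rounding of $\Delta$ to a neighbouring multiple of $h$, and include this randomness in $\bar{\mathbb E}$. The resulting probability space is finite, and
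$$\bar{\mathbb E}[\Delta'\mid t,x]=\Delta,\qquad|\Delta'-\Delta|\le h,\qquad\bar{\mathbb E}[\mathbf 1\{\Delta'>jh\}\mid t,x]=\sigma_j(\Delta).\tag{7}$$

**Projecting the density.** Let $\tilde\rho$ be the $L_2$ projection of $\rho(x)$ onto the closed convex cone of nondecreasing functions of $\Delta'$. Since $\tilde\rho+u\Delta'$ lies in the cone for all $u\ge0$, optimality gives
$$\bar{\mathbb E}[(\rho-\tilde\rho)\Delta']\le0.\tag{8}$$
For each value $c$ of $\tilde\rho$, the function $\tilde\rho+u\mathbf 1\{\tilde\rho=c\}$ also lies in the cone when $|u|$ is small. Hence $\bar{\mathbb E}[(\rho-\tilde\rho)\mathbf 1\{\tilde\rho=c\}]=0$.

So $\tilde\rho$ is the conditional expectation of $\rho$ given the partition into level sets of $\tilde\rho$. It follows that
$$0\le\tilde\rho\le B,\qquad\bar{\mathbb E}\tilde\rho=1,\qquad\|\rho-\tilde\rho\|_{L_q}\le\lambda_p(B).$$
Define $\nu'(x)=\mu(x)\,\bar{\mathbb E}[\tilde\rho\mid x]$, which belongs to $\mathcal D_B$. For any function $b$ on $\mathcal X$ we have $\mathbb E_\nu b-\mathbb E_{\nu'}b=\bar{\mathbb E}[(\rho-\tilde\rho)b]$. Hölder's inequality gives (3).

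**Applying the tests.** Because $\tilde\rho$ is nonnegative and nondecreasing in $\Delta'$, we can write
$$\tilde\rho=\sum_{j=-m-1}^{m-1}c_j\mathbf 1\{\Delta'>jh\},\qquad c_j\ge0,\qquad\sum_jc_j\le B .$$
By (7), $\sum_jc_j\bar{\mathbb E}\sigma_j(\Delta)^2\le\sum_jc_j\bar{\mathbb E}\sigma_j(\Delta)=1$. Apply Lemma 3 to the ramp tests with a common stake $\theta$, and sum with weights $c_j$:
$$\tau\,\bar{\mathbb E}[\tilde\rho(v-g)]=\sum_jc_j\,\bar{\mathbb E}[\tau\sigma_j(\Delta)(v-g)]\le HB\Big(\frac{2\theta}B+\frac\omega\theta\Big).$$
By (6) with $U=1/B$, the best stake makes this at most $5H\sqrt{B\omega}+2HB\omega$.

**Concluding.** Using (7) and (8),
$$\tau\,\mathbb E_\nu[\hat g-f]=\bar{\mathbb E}[\rho\Delta']\le\bar{\mathbb E}[\tilde\rho\Delta']\le\bar{\mathbb E}[\tilde\rho\Delta]+h=\tau\,\mathbb E_{\nu'}[g-f]+\tau\,\bar{\mathbb E}[\tilde\rho(v-g)]+h .$$
Since $h\le HB\omega$ and $B\omega\le1$, the last two terms sum to at most $8H\sqrt{B\omega}=\zeta\sqrt B$. This proves (2). ∎

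### C.3 Proof of part (ii)

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L_2$ under $\bar{\mathbb E}$. Lemma 3 for the linear test in (1), together with (6), gives
$$\langle v-f,v-g\rangle\le5H\sqrt\omega\,\|v-f\|+2H^2\omega\le\zeta\|v-f\|+\zeta^2 .$$
Put $R=\|v-(f+g)/2\|$ and $R_0=\|f-g\|/2$. The left side equals $R^2-R_0^2$, and $\|v-f\|\le R+R_0$. Thus $(R-R_0-\zeta)(R+R_0)\le\zeta^2$, which forces $R\le R_0+2\zeta$.

By Jensen's inequality and the triangle inequality,
$$\|\hat g-Q\|_2\le\|v-Q\|\le\tfrac12\|(f-Q)+(g-Q)\|+\tfrac12\|(f-Q)-(g-Q)\|+2\zeta .$$
By Cauchy–Schwarz and the parallelogram law, the first two terms sum to at most $(\|f-Q\|_2^2+\|g-Q\|_2^2)^{1/2}$. ∎

## D Lower Bounds

### D.1 Hiding latent states

We start with finitely many *latent* problems. They share a finite state space $\Omega$, an action set, $\mu$, $d_0$ and $\mathcal F$. A map $\phi$ partitions $\Omega$ into cells, and the members of $\mathcal F$ depend on a state only through its cell. We call the problems *aliased* if $(\phi(s),a,r,\phi(s'))$ has the same law in all of them.

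To *enlarge* a problem, split each state into $D$ copies that share its probability equally under $\mu$, $d_0$ and every transition. Within each cell, assign the copies to a fixed set of names by a uniformly random bijection. The learner sees only names. Enlargement preserves values, the distances $\varepsilon_p$, Assumption 1 and stationarity. As a class of functions of names, $\mathcal F$ does not depend on the bijection.

**Lemma 4.** Consider enlarged aliased problems. Draw a latent test state $s_0$ from a fixed law, independently of the data, and pick a uniform copy of it. Let $O$ be any randomized function of the dataset and the name of that copy. There is a kernel $\Gamma$, common to all the problems, such that the law of $(s_0,O)$ is within $(2n+1)^2/D$ in total variation of the law in which $O\sim\Gamma(\cdot\mid\phi(s_0))$.

*Proof.* Generate the latent data and $s_0$ first. Then draw an independent uniform copy index for each of the $2n+1$ state occurrences. The event that all indices are distinct is independent of the latent variables. It has probability at least $1-(2n+1)^2/D$.

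Given this event and the latent variables, the names are uniform among the sequences of distinct names in the prescribed cells. So $O$ depends on the latent variables only through $\phi(s_0)$ and the tuples $(\phi(s),a,r,\phi(s'))$. These tuples are independent of $s_0$, and their law is the same in all the problems. ∎

We use the lemma as follows. Suppose a learner has factor $\alpha$, and take $n$ from Definition 1 for a given $\xi$. Errors are at most $H$, so on every enlarged problem
$$\mathbb E[\text{error}]\le\alpha\varepsilon_p+\xi+\xi H,\qquad\mathbb E[\text{error}^2]\le(\alpha\varepsilon_p+\xi)^2+\xi H^2 .$$
We average over the problems and the bijections, let $D\to\infty$, and then let $\xi\to0$.

In all constructions, rewards are Bernoulli with mean $1/2$ plus an *offset*. We report values after subtracting $H/2$. Offsets are proportional to a parameter $\epsilon>0$, taken small enough that all means lie in $[0,1]$ and all candidates lie in $[0,H]$.

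### D.2 Proof of Theorem 2(a) and 2(c)

Take any $(\Omega,\mu,\mathcal G,\rho)$ allowed in Definition 2, and put $\ell=\|\rho-\mathbb E[\rho\mid\mathcal G]\|_q$. By duality there is $b$ with $\|b\|_p=1$ and $\mathbb E[(\rho-\mathbb E[\rho\mid\mathcal G])b]=\ell$. Let $u=b-\mathbb E[b\mid\mathcal G]$. Then $\mathbb E[u\mid\mathcal G]=0$ and $\mathbb E[\rho u]=\ell$.

Define two problems, indexed by a sign, with one action and cells $\mathcal G$. The initial state and every successor have law $\rho\mu$, so Assumption 1 holds. The reward at $s$ has offset $\pm\epsilon u(s)$ and is independent of the successor. The offsets average to zero on each cell, so the problems are aliased. Their values are
$$Q^\star_\pm=\pm\epsilon(u+\gamma H\ell),\qquad J^\star_\pm=\pm\epsilon H\ell .$$
Let $\mathcal F=\{f_+,f_-\}$ with $f_\pm=\pm\epsilon(\gamma H\ell-\mathbb E[b\mid\mathcal G])$. Then $Q^\star_\pm-f_\pm=\pm\epsilon b$, so $\varepsilon_p\le\epsilon$.

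Apply Lemma 4 with $s_0\sim d_0$, and let $O$ be the value of $\hat f$ at the test copy. The expectations of $\mathbb E_{d_0}\hat f$ under the two signs differ by $o(1)$ as $D\to\infty$. The targets differ by $2\epsilon H\ell$, so the average prediction error is at least $\epsilon H\ell-o(1)$. Hence $\alpha\ge H\ell$. Taking the supremum over $\ell$ proves (a).

For (c) we may assume $C>1$. Use the two-point example from Appendix A.1, with $b=1$ where $\rho=C$ and $b=-1$ elsewhere. Then $\ell=\lambda_\infty(C)$, and $f_\pm$ is the constant $\pm\epsilon(H\ell-1)$.

Let $O$ be the index selected by the learner. By Lemma 4 it is wrong with average probability $1/2-o(1)$. When it is wrong, the error is at least $\epsilon(2H\ell-1)$. For small $\xi$, this contradicts Definition 1 unless $\alpha\ge2H\ell-1$. ∎

### D.3 Proof of Theorem 2(b)

Fix a number of actions $A\ge2$ and $\eta\in(0,1/2]$ such that
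$$\beta=\frac{A(A+1)}{\eta C}\le\frac12 .$$
There is one problem for each action $a^\star$. Write $\tau_a=1$ if $a=a^\star$ and $\tau_a=-1$ otherwise.

**States and data.** The cells are $\{o\}$, $\{d,d^\circ\}$, and $\{z_a,z_a^\circ\}$ for each action $a$. The initial state is $d$. Under $\mu$ the actions are uniform, $o$ has mass $1-\beta$, and every other cell has mass $\beta/(A+1)$. A fraction $\eta$ of each two-state cell lies on the state without a circle.

Only $o$, $d$ and the $z_a$ will occur as successors. Each of them, paired with any action, has mass at least $1/C$. So Assumption 1 holds.

**Dynamics.** Put $\kappa=\eta/(1-\eta)$ and
$$Z=2(1-\eta)H\epsilon,\qquad G=\frac{(1-\kappa)\gamma Z+2\epsilon}{1+\kappa},\qquad c=\frac{2\kappa\gamma G}{1+\kappa-2\kappa\gamma}.$$

- The state $o$ leads to itself with offset $0$.
- Under every action, $z_a$ and $z_a^\circ$ lead to $z_a$. Their offsets are $2(1-\eta)\tau_a\epsilon$ and $-2\eta\tau_a\epsilon$, respectively.
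- At $d$, action $a$ leads to $d$ with offset $R_a=\tau_aG+c-\gamma(G+c)$.
- At $d^\circ$, with probability $\kappa$ action $a$ leads to $d$ with offset $-R_a$. Otherwise it leads to $z_a$ with offset $0$.

The transitions do not depend on $a^\star$. Given the cell, the action and the next cell, the mean offset is zero; for transitions within $\{d,d^\circ\}$ this uses $(1-\eta)\kappa=\eta$. Hence the problems are aliased.

**Values.** The Bellman equations give
$$Q^\star(o,\cdot)=0,\qquad Q^\star(z_a,\cdot)=\tau_aZ,\qquad Q^\star(z_a^\circ,\cdot)=\tau_a(Z-2\epsilon),\qquad Q^\star(d,a)=\tau_aG+c,$$
$$Q^\star(d^\circ,a)=\kappa\big(2\gamma(G+c)-\tau_aG-c\big)+(1-\kappa)\gamma\tau_aZ .$$
By the choice of $G$ and $c$,
$$Q^\star(d,a)-Q^\star(d^\circ,a)=\tau_a\big[(1+\kappa)G-(1-\kappa)\gamma Z\big]+(1+\kappa-2\kappa\gamma)c-2\kappa\gamma G=2\tau_a\epsilon .$$
Let $f_{a^\star}$ be the midpoint of $Q^\star(\cdot,a)$ on each cell, and let $\mathcal F$ consist of these $A$ functions. Then $|f_{a^\star}-Q^\star|$ is zero at $o$ and $\epsilon$ elsewhere. So $\varepsilon_p\le\beta^{1/p}\epsilon$.

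**Loss.** In the enlarged problem, every step of a trajectory is at a uniform copy of $d$. Each action other than $a^\star$ has gap $2G$ there. Let $O$ be the action that $\hat\pi$ takes at a test copy of $d$. By (5), the expected loss is $2GH\Pr(O\ne a^\star)$. By Lemma 4, its average over $a^\star$ is at least $2GH(1-1/A)-o(1)$.

Finally,
$$G=2(1-\eta)\epsilon\big[(1-2\eta)\gamma H+1\big]\ge2(1-\eta)(1-2\eta)H\epsilon,$$
and therefore
$$\alpha\ge4H^2\beta^{-1/p}(1-\eta)(1-2\eta)(1-1/A).$$

For the first claim take $A=2$ and $\eta=1/4$. Then $\beta=24/C\le1/2$, and $\alpha\ge\frac34(C/24)^{1/p}H^2\ge C^{1/p}H^2/32$.

For the second claim take $p=\infty$, $A=\lfloor(C/4)^{1/3}\rfloor\ge2$ and $\eta=1/A$. Then $\beta\le2A^3/C\le1/2$, and $\alpha\ge4H^2(1-4/A)$. ∎

### D.4 Proof of the lower bound in Theorem 3

The latent states are the pairs $(c,z)\in\{-1,1\}^2$, and the cell is $c$. The successor has $z'=c$. It has $c'=c$ with probability $(1+\gamma)/2$, and $c'=-c$ otherwise. The distribution $\mu(c,z)=(1+\gamma cz)/4$ is stationary and satisfies $\mathbb E[z\mid c]=\gamma c$.

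Define two problems with offsets $\pm\epsilon(z-\gamma c)$, where the reward is independent of the successor given the state. Since $z$ and $c'$ are independent given $c$, the mean offset given $(c,c')$ is zero. So the problems are aliased.

The Bellman equation gives $Q^\star_\pm=\pm\epsilon z$. With $\mathcal F=\{\epsilon\gamma c,-\epsilon\gamma c\}$ we have
$$\varepsilon_2\le\epsilon\|z-\gamma c\|_2=\epsilon\sqrt{1-\gamma^2}.$$

Apply Lemma 4 with $s_0\sim\mu$, and let $O$ be the value of $\hat f$ at the test copy. Up to $o(1)$, the pair $(s_0,O)$ has the same law under both signs. The average of $\mathbb E\|\hat f-Q^\star\|_2^2$ over the signs is therefore at least
$$\tfrac12\,\mathbb E\big[(O-\epsilon z)^2+(O+\epsilon z)^2\big]-o(1)\ge\epsilon^2-o(1).$$
Hence $\alpha\ge1/\sqrt{1-\gamma^2}$. ∎
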